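# The Limits of Explaining Rankings with Multiplicative Group Bonuses

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan et al. [KDD'26] explain an observed ranking by a linear utility function in $d$ attributes and additive bonuses for $g$ hidden groups. They find such explanations with a compact mixed integer linear program (MILP), and leave open the model in which a bonus multiplies the score. We determine how far their approach can be carried in that model, for strict rankings with positive attributes and weights.

The governing quantity is $B=\binom{d+g}{g}$. For all $d\ge3$ and $g\ge1$, we construct an explainable ranking of size polynomial in $d+g$ in which every rational explanation has a weight with $B^{\Omega(1)}$ bits. Conversely, $B^{O(1)}$ times the bit length of the attributes always suffices. It follows, with no complexity assumption, that polynomial-size MILPs having the weights among their variables exist for all instances exactly when $\min(d,g)$ is bounded. We also classify the decision problem. It is in P when $d$ and $g$ are both fixed, NP-complete when exactly one is fixed, and complete for the existential theory of the reals when neither is fixed.

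## 1 Introduction

An auditor who sees a ranking and the candidates' attributes would like to recover a scoring rule that produces it. Yan, Shetiya, Bhore, Golia and Chakraborty [18] study this task when the rule is linear and members of undisclosed groups receive an additive bonus. They prove NP-hardness, give a polynomial-time algorithm for a fixed dimension and number of groups, and obtain a practical method from a MILP.

A bonus can also be a percentage of the score. In their conclusion, Yan et al. propose this multiplicative model. They observe that neither their multi-group algorithm nor their MILP carries over, and ask for efficient algorithms. The following example shows what changes.

| Candidate | Group | Test | SAT | Rank |
|---|---|---|---|---|
| $t_1$ | – | 6 | 2 | 4 |
| $t_2$ | bonus | 2 | 2 | 3 |
| $t_3$ | bonus | 4 | 12 | 2 |
| $t_4$ | – | 15 | 15 | 1 |

> **Example 1 (Percentage bonus).** Suppose the auditor knows the groups in the table, and the scores of the bonus group are multiplied by an unknown $\lambda$. Let the positive weights $w_1,w_2$ sum to 1, and put $x=w_1-w_2$. The base scores are $4+2x$, $2$, $8-4x$ and $15$. The ranking is reproduced exactly when $2+x<\lambda<15/(8-4x)$, and such a $\lambda$ exists exactly when $x^2>1/4$. Thus the weights $(0.9,0.1)$ and $(0.1,0.9)$ both explain the ranking, while their average does not.

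With additive bonuses and known groups, the explanations form a convex set described by linear inequalities. By Cramer's rule, one of them has polynomially many bits. Example 1 shows that convexity fails for multipliers. This alone does not rule out a MILP, since integer variables can express nonconvex conditions.

**Problem (Informal) Formulation.** Given a ranking, can it be explained by a linear utility function and $g$ group-specific multipliers? How many bits does an explanation need, and how large must a MILP be to find one?

### 1.1 Our Contributions

Throughout, rankings are strict, attributes are positive integers at most $H$, weights are positive, and $B=\binom{d+g}{g}$.

- **Precision.** For all $d\ge3$ and $g\ge1$, we construct a ranking with polynomially many tuples and polynomially bounded attributes that can be explained by bonuses below 1%. Every rational explanation of it has a weight with more than $B^{1/27}$ bits, even if the groups are revealed (Theorem 6). On the other hand, $B^{O(1)}\log(2H)$ bits always suffice (Theorem 3). For fixed $g$, the two bounds are $\Omega(d^g)$ and $O(d^{g+2}\log(2dH))$.

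- **MILP size.** Every instance has an exact MILP of size polynomial in $B$ and the input length. For $d\ge3$, some instances require size $B^{\Omega(1)}$ from every MILP that has the weights among its variables (Theorem 13). Thus compact formulations extend to multipliers exactly when $\min(d,g)$ is bounded.

- **Complexity.** Theorems 5 and 7 give the classification below. Starred entries also hold when the groups are revealed. The last entry excludes every polynomial-time many-one reduction to MILP feasibility, whatever its variables mean, unless $\mathsf{NP}=\exists\mathbb R$.

| | $g$ fixed | $g$ part of the input |
|---|---|---|
| $d$ fixed | P | NP-complete |
| $d$ part of the input | NP-complete\* | $\exists\mathbb R$-complete\* |

## 2 Preliminaries

**Data model.** The dataset consists of $n\ge2$ tuples $t_1,\dots,t_n\in\{1,\dots,H\}^d$. We index them from worst to best in the observed ranking.

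**Utility model.** As in [18], a weight vector $w$ has positive entries that sum to 1. The base score of $t_i$ is $\langle w,t_i\rangle$.

**Bonus-aware utility function.** An *assignment* is a map $c:[n]\to\{0,\dots,g\}$, where group 0 receives no bonus. The *multipliers* are $\lambda_0=1$ and $\lambda_1,\dots,\lambda_g\ge1$. The adjusted score of $t_i$ is
$$f_i=\lambda_{c(i)}\langle w,t_i\rangle .$$

**Definition 2 ($g$-MBLR).** An instance of *$g$-group Multiplicative Bonus Linear Ranking* consists of the ranked tuples, an integer $g\ge1$ in unary, and a budget $k$. An *explanation* is a triple $(w,\lambda,c)$ such that $f_1<\dots<f_n$ and $c(i)\ne0$ for at most $k$ indices. The problem is to decide whether an explanation exists. In the *revealed* version, $c$ is part of the input.

The *margin* of an explanation is $\min_i(f_{i+1}/f_i-1)$. Rescaling $w$ or $\lambda$ by a positive number changes neither the order nor the margin. The requirement of strict order agrees with the refined MILP of [18].

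The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability over $\mathbb R$ of integer polynomial equations and inequalities.

## 3 Algorithmic Framework

### 3.1 An Upper Bound on Precision

**Theorem 3.** *There is an explicit integer $L=B^{O(1)}\log(2H)$ with the following property. If an instance has an explanation, then it has one with the same assignment, with margin at least $2^{-2L}$, and with rational weights and multipliers of $O(L)$ bits each. For fixed $g$, we have $L=O(d^{g+2}\log(2dH))$.*

The constraints are linear in $w$ and in $\lambda$ separately. We therefore use a gap bound that depends on the sizes of both blocks of variables. Its proof is in Appendix A.

**Lemma 4.** *Let $a\ge b\ge1$, $\kappa=\lceil a/b\rceil$ and $T=6a(41\kappa)^b$. Let $F_1,\dots,F_N$ be polynomials in $x\in\mathbb R^a$ and $y\in\mathbb R^b$, of degree at most one in each block, with integer coefficients of absolute value at most $H\ge1$. Then*
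$$\nu^*=\max_{(x,y)\in[0,1]^{a+b}}\ \min_i F_i(x,y)$$
*satisfies $\nu^*=0$ or $|\nu^*|\ge(4aH)^{-13T}$.*

*Proof of Theorem 3.* Fix the assignment. Regard $w\in[0,1]^d$ and $\lambda\in[0,1]^{g+1}$ as unnormalized variables, and consider the polynomials
$$f_{i+1}-f_i\ \ (i<n),\qquad w_j\ \ (j\in[d]),\qquad \lambda_0,\qquad \lambda_r-\lambda_0\ \ (r\in[g]).\tag{1}$$
A point at which all of them are positive gives an explanation after rescaling. Such a point exists: take the given explanation, increase $\lambda_1,\dots,\lambda_g$ slightly, and divide $\lambda$ by its largest entry.

Apply Lemma 4 with $a=\max(d,g+1)$ and $b=\min(d,g+1)$, and put
$$L=13T\lceil\log_2(4aH)\rceil+\lceil\log_2(8dH)\rceil .$$
At some point of the cube, all polynomials in (1) are at least $8dH\,2^{-L}$. Round every coordinate down to a multiple of $2^{-L}$. Each $f_i$ changes by at most $2dH\,2^{-L}$, so all polynomials in (1) remain at least $2^{-L}$. Since $f_i\le dH\le2^L$, the margin is at least $2^{-2L}$. After normalization, every number has $O(L)$ bits.

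It remains to estimate $T$. We have $\binom{a+b}{b}\ge(1+a/b)^b\ge\max(2,\kappa)^b$, and hence $T\le6\binom{a+b}{b}^8$. Also $\binom{a+b}{b}=B\,\frac{d+g+1}{g+1}\le B^2$. For fixed $g$, the definition of $T$ gives $T=O(d^{g+2})$. ∎

### 3.2 Algorithm for Fixed $d$ and $g$

**Theorem 5.** *For fixed $d$ and $g$, $g$-MBLR can be decided in time $n^{d+g+O(1)}(\log 2H)^{O(1)}$.*

*Proof.* We follow the cell enumeration of [18], with quadrics in place of hyperplanes. Consider the polynomials $w_j$, $\lambda_r-1$, and
$$\lambda_s\langle w,t_{i+1}\rangle-\lambda_r\langle w,t_i\rangle\qquad(i<n,\ 0\le r,s\le g).$$
These are $O(n)$ polynomials of degree at most two in $d+g$ variables. The realizable sign vectors of $N$ such polynomials in a fixed number $v$ of variables can be listed in time $N^{v+O(1)}$ times a polynomial in the coefficient length [2, Chapter 13].

Keep the sign vectors with $w>0$ and $\lambda\ge1$. For each one, form a layered graph with an arc $(i,r)\to(i+1,s)$ whenever the corresponding polynomial is positive. The assignments that reproduce the ranking are the paths through all $n$ layers. A shortest-path computation finds the least number of nonzero groups along such a path, which we compare with $k$. ∎

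## 4 Hardness Results

Our main result shows that the dependence on $B$ in Theorem 3 is necessary.

**Theorem 6.** *For all $d\ge3$ and $g\ge1$, there are an integer $P\ge B^{1/27}$ and an instance with $n=O(g(d+g))$, $H=(d+g)^{O(1)}$ and $k=n$ such that:*

1. *some explanation has all multipliers below $1.01$;*
2. *every explanation has margin less than $2^{-P}$ and has a weight with $0<w_j-1/d<2^{-P}/d$. If this weight is rational, its denominator exceeds $2^P$.*

*If $d\ge g+2$, then also $P\ge((d-2)/g)^g$. The same statements hold for the revealed version.*

**Theorem 7.** *The problem $g$-MBLR is:*

- *(a) $\exists\mathbb R$-complete, also in the revealed version;*
- *(b) NP-complete for every fixed $g\ge1$, also in the revealed version;*
- *(c) NP-complete for every fixed $d\ge1$.*

We first show how a ranking can enforce polynomial inequalities on the weights.

### 4.1 Encoding Inequalities in a Ranking

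We use the coordinates $x_j=d^2w_j-d$ for $j<d$. Let $X\subset\mathbb R^{d-1}$ be the image of the set of weight vectors. It contains $[0,1]^{d-1}$.

Given positive integers $M$ and $h$, put
$$\sigma=\frac1{1000gM},\qquad \varepsilon=\frac{\sigma}{20gd^2h}.$$
A *factor* is a function $1+\varepsilon z(x)$, where $z$ is affine with coefficients in $\varepsilon\mathbb Z\cap[-h,h]$. At each vertex of the weight simplex, $x$ is integral and $|z(x)|\le2d^2h$. A factor therefore equals $\langle w,\ell\rangle$ for a vector $\ell$ whose entries lie in $\varepsilon^2\mathbb Z$ and within $\sigma/(10g)$ of 1. We write $\ell$ for both the vector and the factor.

**Definition 8 (Ratio system).** A *ratio system* is a list of at most $M$ constraints
$$\mu_r\,\ell(x)<\mu_s\,\ell'(x),$$
where $\ell,\ell'$ are factors and $0\le r,s\le g$. The unknowns are $x\in X$ and $\mu_0,\dots,\mu_g>0$. A solution is *flat* if $\mu_0=1$ and $|\mu_r-1|\le\sigma$ for all $r$.

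**Lemma 9.** *From a ratio system one can compute in polynomial time an instance, hidden or revealed, with $k=n\le(2g+2)M$ and $H=(2dghM)^{O(1)}$, such that:*

1. *every flat solution gives an explanation with the same $x$ and all multipliers below $1.01$;*
2. *every explanation with margin $\gamma$ gives a solution with the same $x$ in which each constraint satisfies $\mu_s\ell'(x)\ge(1+\gamma)\mu_r\ell(x)$.*

*Proof.* Put $a_q=1+5q\sigma$. If the $b$-th constraint is $\mu_r\ell<\mu_s\ell'$, the $b$-th block of the ranking consists of two runs of tuples:
$$(M+b)(1-q\sigma)\,a_s\,\ell\quad(q=0,\dots,r),$$
followed by
$$(M+b)(1-q\sigma)\,a_r\,\ell'\quad(q=s,\dots,g).$$
Call $q$ the *label* of the tuple. In the revealed version, the labels are the given assignment. Concatenate the blocks in order. Multiplying all tuples by $(\sigma\varepsilon)^{-2}$ makes them positive integer vectors of the stated size, and we ignore this common factor below. We pass between multipliers and unknowns by
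$$\lambda_q(1-q\sigma)=a_q\mu_q.\tag{2}$$

*Part 1.* Define $\lambda$ by (2), and assign each tuple to its label. Then $\lambda_0=1$, and $1<\lambda_q\le e^{8g\sigma}<1.01$ for $q\ge1$.

Within a run, the adjusted scores are proportional to $a_q\mu_q$. These numbers increase, because $a_{q+1}(1-\sigma)>a_q(1+\sigma)$. Where the two runs of a block meet, the required comparison is exactly $\mu_r\ell<\mu_s\ell'$.

Every adjusted score in block $b$, divided by $M+b$, lies in $[(1-\sigma)^2,\,a_g^2(1+\sigma)^2]$. The ratio of these endpoints is at most
$$e^{15g\sigma}<1+\frac1{2M}\le\frac{M+b+1}{M+b}.$$
So consecutive blocks are also in the right order.

*Part 2.* In the hidden version, renumber the groups so that $\lambda_0\le\dots\le\lambda_g$. Define $\mu$ by (2). Along a run, base scores strictly decrease and adjusted scores increase, so the group indices strictly increase. Hence the last tuple of the first run has index at least $r$, and the first tuple of the second run has index at most $s$. In the revealed version, these indices are exactly $r$ and $s$. In both cases, comparing these two tuples gives
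$$1+\gamma\le\frac{\lambda_s(1-s\sigma)\,a_r\,\ell'}{\lambda_r(1-r\sigma)\,a_s\,\ell}=\frac{\mu_s\ell'}{\mu_r\ell}.\qquad∎$$

A list of ratio constraints *expresses* a condition on $x\in X$ if every solution satisfies the condition, and every $x$ satisfying the condition extends to a flat solution. The *cost* of the list is the number of unknowns $\mu_r$ with $r\ne0$ that it uses. Lists that share only $\mu_0$ and $x$ can be concatenated to express a conjunction. Unused unknowns $\mu_r$ can be set to 1.

**Lemma 10.** *Let $y,y_i,z,z_i$ be affine functions with integer coefficients of absolute value at most $h/3$. The following conditions can be expressed.*

- **Linear:** *$y>0$, at cost $0$.*
- **Star:** *any family of inequalities $y_i<z\,z_i$ with a common $z$, at cost $1$.*
- **Cycle:** *$\prod_{i=0}^m\ell_i<\prod_{i=0}^m\ell_i'$ for factors $\ell_i,\ell_i'$, at cost $m\le g$.*

*Proof.* For a linear condition, use $\mu_0\cdot1<\mu_0(1+\varepsilon y)$.

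For a star, take a new unknown $\mu_r$ and impose
$$\mu_r\cdot 1<\mu_0(1+\varepsilon z),\qquad \mu_0\bigl(1+\varepsilon(z+z_i+\varepsilon y_i)\bigr)<\mu_r(1+\varepsilon z_i)\quad\text{for all }i.$$
Factors are positive on $X$. So these constraints imply
$$1+\varepsilon z+\varepsilon z_i+\varepsilon^2y_i<(1+\varepsilon z)(1+\varepsilon z_i),$$
which is $y_i<zz_i$. Conversely, take $\mu_0=1$ and $\mu_r$ slightly below $1+\varepsilon z$.

For a cycle, take new unknowns $\nu_1,\dots,\nu_m$ among the $\mu_r$, and put $\nu_0=\nu_{m+1}=\mu_0$. Impose $\nu_i\ell_i<\nu_{i+1}\ell_i'$ for $0\le i\le m$. The product of these constraints is the condition. Conversely, take $\nu_0=1$ and choose $\nu_{i+1}$ slightly above $\nu_i\ell_i/\ell_i'$ for $i<m$. If the slack is small enough, the last constraint holds too. Each $|\ln(\ell_i/\ell'_i)|$ is less than $0.3\sigma/g$, so this solution is flat. ∎

### 4.2 Rankings That Need High Precision

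*Proof of Theorem 6.* Begin with the linear conditions $x_1>0$ and $1-2x_1>0$, and call $x_1$ the current variable. We then perform $q$ rounds. Each round takes the current variable $z$ and produces a new current variable $u$ that is forced to satisfy $0<u<z^p$. The condition $u>0$ is always imposed as a linear condition. The last variable $x^*$ thus satisfies
$$0<x^*<2^{-P},\qquad P=p^q.\tag{3}$$
We implement the rounds in one of two ways. Unused coordinates can be set to 0.

**Case $g<16d$: one group per round.** Put $q=\min(g,d-2)$ and $p=1+\lfloor(d-2)/q\rfloor\ge2$. In a round, let $u_1=z$, introduce variables $u_2,\dots,u_p$, and require
$$0<u_{i+1}<z\,u_i\qquad(1\le i<p).$$
The upper bounds form a single star, and $u=u_p$ satisfies $0<u<z^p$. Altogether we use $q\le g$ groups and $1+q(p-1)\le d-1$ variables. All conditions can be met with values in $(0,1)$. We take $h=6$.

**Case $g\ge16d$: one variable per round.** Put $q=d-2$, $p=\lfloor(g/d)^{1/4}\rfloor\ge2$, $m=p^4$ and $h=3m$.

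We use the pigeonhole argument for the Prouhet–Tarry–Escott problem [17]. For $A\subseteq[m]$ and $1\le j<p$, the sum $\sum_{a\in A}a^j$ takes at most $m^p$ values. Since $m^{p(p-1)}<m^{p^2}\le2^m$, two distinct sets $A,A'\subseteq[m]$ agree on all these sums. The rational function
$$R(\xi)=\frac{\prod_{a\in A'}(1+a\xi)}{\prod_{a\in A}(1+a\xi)}$$
is not identically 1. After exchanging $A$ and $A'$ if necessary, $R>1$ on some interval $(0,\xi_0)$.

A round imposes $u>0$ and
$$(1+\varepsilon u)\prod_{a\in A}(1+\varepsilon az)<\prod_{a\in A'}(1+\varepsilon az).\tag{4}$$
After padding with factors equal to 1, this is a cycle of cost $m$. Altogether we use $qm\le g$ groups and $d-1$ variables.

The terms of degree below $p$ in the Taylor series of $\ln R$ cancel. Also $\varepsilon\le1/(g^2h)\le1/(3m^3)$. For $0<z<1$ we therefore have
$$|\ln R(\varepsilon z)|\le\sum_{j\ge p}\frac{m\,(m\varepsilon z)^j}{j}\le m(m\varepsilon z)^p\le m^3\varepsilon^2z^p\le\frac{\varepsilon z^p}{2}.$$
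Hence $R(\varepsilon z)\le1+\varepsilon z^p$, and (4) forces $u<z^p$. To meet all conditions, start with $0<x_1<\min(1/2,\xi_0)$ and take $u=(R(\varepsilon z)-1)/(2\varepsilon)\in(0,z^p)$ in every round.

**The instance.** Both systems have $M=O(d+g)$ constraints and a flat solution. Lemma 9 gives an instance of the stated size and proves part 1.

Every explanation satisfies (3). Applying part 2 of Lemma 9 to the linear condition $x^*>0$ shows that the margin is at most $\varepsilon x^*<2^{-P}$. The weight corresponding to $x^*$ is $w_j=1/d+x^*/d^2$. If it has denominator $Q$, then $w_j-1/d\ge1/(Qd)$, so $Q>2^P$.

**The exponent.** Let $b=\min(d,g)$ and $a=\max(d,g)$. Then $B\le(e(a+b)/b)^b\le(6a/b)^b$, and $q\ge b/3$ in both cases. Moreover, $6a/b\le p^9$:

- If $a<16b$, then $6a/b<96<2^9$.
- If $d\ge16g$, then $p>(d-2)/g\ge d/(3g)$, so $6a/b<18p\le p^9$.
- If $g\ge16d$, then $6a/b<6(p+1)^4<31p^4\le p^9$.

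Thus $B\le p^{9b}\le P^{27}$. Finally, if $d\ge g+2$, then $q=g$ and $p>(d-2)/g$. ∎

### 4.3 Completeness for $\exists\mathbb R$

We reduce from ETR-INV. An instance has variables $\xi_1,\dots,\xi_N\in[1/2,2]$ and equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$. Deciding solvability is $\exists\mathbb R$-complete [1, Theorem 7]. As in [16], we replace equations by strict inequalities with a doubly exponentially small tolerance.

*Proof of Theorem 7(a).* Membership follows by encoding the assignment with real variables constrained to be 0 or 1.

For hardness, substitute $\xi_j=(1+3x_j)/2$ and multiply each equation by 4. We obtain equations $E(x)=0$ on $[0,1]^N$ with integer coefficients bounded by 12. Each $E$ is affine or equals $(1+3x_i)(1+3x_j)-4$.

We first bound the violation in an unsolvable instance. In each product, replace the second factor by $1+3y_j$. Apply Lemma 4 with $a=b=N$ to the polynomials $\pm E$ and $\pm(x_j-y_j)$. Here $\nu^*\le0$, with equality exactly when the equations are solvable. Taking $y=x$ gives an explicit integer $J=O(N)$ such that, in an unsolvable instance,
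$$\max_E|E(x)|\ge2^{-2^J}\quad\text{for every }x\in[0,1]^N.\tag{5}$$

Now add variables $\eta_0,\dots,\eta_J$ and impose
$$0<x_j<1,\qquad 0<\eta_0<\tfrac12,\qquad 0<\eta_{i+1}<\eta_i^2,\qquad -\eta_J<E(x)<\eta_J .$$
Every inequality is linear or of the star form. For a product equation with $z=1+3x_i$ and $z'=1+3x_j$, the two inequalities are $4-\eta_J<zz'$ and $-4-\eta_J<z(-z')$.

Suppose the equations are solvable. Choose any admissible $\eta_i$, and move a solution slightly into the open cube. This satisfies the strict system. Conversely, the strict system forces $\eta_J<2^{-2^J}$, so by (5) it is satisfiable only if the equations are solvable. Lemmas 10 and 9 turn it into an equivalent instance, hidden or revealed, in polynomial time. ∎

If $d$ or $g$ is fixed, then $B\le(d+g)^{\min(d,g)}$ is polynomial, and Theorem 3 supplies an NP certificate. The hardness proofs for parts (b) and (c) are in Appendix B.

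**Remark 11.** The reduction for part (c) uses one attribute, whose values are powers of two. Taking logarithms shows that the additive problem, with strict order and positive weights, is NP-hard already for $d=1$. The reduction in [18] uses unbounded dimension.

## 5 Frameworks via MILP

**Definition 12 (Formulation).** A *formulation* of an instance is a MILP with rational data and $d$ designated variables that has two properties. It is feasible exactly when the instance has an explanation. At every feasible point, the designated variables form a positive multiple of the weight vector of some explanation. The *size* of a formulation is its bit length.

A formulation may use arbitrary auxiliary variables. It need not contain the multipliers or represent every explanation.

**Theorem 13.**

1. *For every instance, a formulation can be constructed in time polynomial in $B$ and the input length.*
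2. *For all $d\ge3$ and $g\ge1$, some instance of length $(d+g)^{O(1)}$ has only formulations of size $B^{\Omega(1)}$.*

*Consequently, the instances whose parameters $(d,g)$ lie in a given set have polynomial-size formulations if and only if $\min(d,g)$ is bounded on that set.*

*Proof.* For part 1, take $L$ from Theorem 3. We write the multipliers in binary and use the standard linearization of a binary variable times a bounded variable [9]. The binary variables are the digits $\beta_{rl}$ and the membership indicators $\delta_{ir}$, for $0\le r\le g$ and $0\le l\le L$. The constraints are
$$\begin{aligned}
&2^{-L}\le w_j\le1,\qquad \lambda_r=\textstyle\sum_l2^{-l}\beta_{rl},\qquad \lambda_r\ge\lambda_0\ge2^{-L},\\
&0\le z_{jrl}\le w_j,\qquad w_j+\beta_{rl}-1\le z_{jrl}\le\beta_{rl},\\
&\textstyle\sum_r\delta_{ir}=1,\qquad \sum_i(1-\delta_{i0})\le k,\\
&\bigl|f_i-\textstyle\sum_{j,l}2^{-l}\,t_i[j]\,z_{jrl}\bigr|\le2dH(1-\delta_{ir}),\qquad f_{i+1}-f_i\ge2^{-L}.
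\end{aligned}$$
The second line forces $z_{jrl}=\beta_{rl}w_j$. The last line then forces $f_i=\lambda_r\langle w,t_i\rangle$ whenever $\delta_{ir}=1$. So every feasible point rescales to an explanation. Conversely, if an explanation exists, the rounded point in the proof of Theorem 3 extends to a feasible point.

For part 2, take the instance of Theorem 6. A feasible rational MILP of size $S$ has a rational feasible point of bit length $S^{O(1)}$ [7, Section 4.8]. Normalizing its designated variables gives the weights of an explanation, still with $S^{O(1)}$ bits. Theorem 6 then yields $S^{O(1)}\ge B^{1/27}$.

If $\min(d,g)$ is bounded, then $B$ is polynomial in $d+g$. Otherwise it is not, because $B\ge\binom{d+g}{u}\ge((d+g)/u)^u$ for every $u\le\min(d,g)$. ∎

## 6 Related Work

**Learning ranking functions.** The closest work is [18], which introduces hidden group bonuses and proposes the multiplicative model. Its refined MILP uses the fact that a tuple ranked above one that dominates it must have received a bonus. Lemma 9 applies this observation repeatedly to control hidden memberships. Chen, Manolios and Riedewald [6] fit linear scoring functions without bonuses. We know of no earlier bounds on precision or formulation size for multiplicative group bonuses.

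**Real realizability problems.** Repeated squaring is a classical way to force exponential precision, as in the work of Goodman, Pollack and Sturmfels on order types [10]. Peters [14] proves $\exists\mathbb R$-completeness and exponential precision for Euclidean preferences, where many rankings are given and all positions are unknown. In our setting there is one ranking and all attributes are known. Meiburg [13] has recently placed $\exists\mathbb R$ in the counting hierarchy. The class is not known to equal NP.

**Gap bounds.** General bounds for semialgebraic sets [2, 11], applied directly, give a number of bits exponential in $d+g$. Binomial coefficients such as $B$ are the Bézout numbers of bilinear systems, and bounds that exploit multihomogeneous structure appear in [8, 15]. Lemma 4 belongs to this line of work. We prove the form we need, without a nondegeneracy assumption, by the classical combination of dimension counting and Siegel's lemma.

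**One nonconvex constraint.** The quadratic inequality in our proof of Theorem 7(b) is adapted from Matsui [12]. Bresler, Guo and Polyanskiy [5] and Boveroux et al. [4] study the complexity of linear programs whose matrix depends on a parameter. The latter prove membership in NP for problems with one parameter, which is closely related to our case $g=1$.

## 7 Conclusion and Future Work

For strict rankings with positive attributes and weights, the MILP approach of [18] extends to multiplicative bonuses at polynomial size exactly when the dimension or the number of groups is bounded. Beyond that range, the weights themselves can be too long to write down, even when the groups are known. These are worst-case statements and do not predict the behavior of solvers on typical data.

Two questions remain. The first is the exact exponent of $B$ when $g$ is much larger than $d$, where our construction loses a constant factor in the exponent through the Prouhet–Tarry–Escott step. The second is whether the revealed version is in P for fixed $d$ and unbounded $g$.

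## Appendix A: Missing Details of the Precision Bound

We use Siegel's lemma in the following form [3, Lemma 2.9.1]. Consider $E\ge1$ homogeneous linear equations in $U\ge2E$ unknowns, with integer coefficients bounded in absolute value by $A\ge1$. They have a nonzero integer solution with entries bounded in absolute value by $UA$.

We write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients of a polynomial.

*Proof of Lemma 4.* We show that $\nu^*$ is a root of a nonzero integer polynomial of norm at most $(4aH)^{13T}$.

**Step 1: perturbation.** Choose reals $\theta_1,\dots,\theta_N$, $\alpha_1,\dots,\alpha_a$ and $\beta_1,\dots,\beta_b$ that are algebraically independent over $\mathbb Q(\nu^*)$. For $\tau>0$, take a maximizer over the cube of
$$\min_i\bigl(F_i(x,y)-\tau\theta_i\bigr)-\tau\langle\alpha,x\rangle-\tau\langle\beta,y\rangle .$$
Let $\nu_\tau$ be the value of $\min_i(F_i-\tau\theta_i)$ at this point. The perturbation is uniformly $O(\tau)$, so $\nu_\tau\to\nu^*$ as $\tau\to0$.

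The maximizer lies in the relative interior of a face of the cube, with $a'\le a$ free $x$-coordinates and $b'\le b$ free $y$-coordinates. Restrict all polynomials to this face. The objective is a minimum of smooth functions. The gradients of those attaining the minimum have 0 in their convex hull, since otherwise some direction within the face would increase them all.

By Carathéodory's theorem, there are a set $I$ of $m\le a'+b'+1\le3a$ indices and numbers $u_i$ with $\sum_{i\in I}u_i=1$ such that
$$F_i=\nu_\tau+\tau\theta_i,\qquad G_j:=\sum_{i\in I}u_i\frac{\partial F_i}{\partial x_j}=\tau\alpha_j,\qquad G'_j:=\sum_{i\in I}u_i\frac{\partial F_i}{\partial y_j}=\tau\beta_j\tag{6}$$
for all $i\in I$ and all free coordinates. Pass to a sequence $\tau\to0$ along which the face and $I$ are constant.

**Step 2: an algebraic relation.** Eliminate one $u_i$ using $\sum u_i=1$. Then $F_i$, $G_j$ and $G'_j$ are integer polynomials in three blocks $(x,y,u)$ of $a'$, $b'$ and $m-1$ variables. Their degrees in these blocks are at most $(1,1,0)$, $(0,1,1)$ and $(1,0,1)$, respectively. Each has norm at most $12a^2H\le(4aH)^2$.

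Put $S=T/\kappa$, which is an integer. We seek a nonzero polynomial $Q$ with $Q(F,G,G')\equiv0$, of degrees at most $T$, $T$ and $S$ in its three blocks of arguments. The number of unknown coefficients is
$$U=\binom{T+m}{m}\binom{T+a'}{a'}\binom{S+b'}{b'}\le(4a)^{3T}.$$
The composition has degrees at most $T+S$, $2T$ and $T+S$ in $x$, $y$ and $u$. Its vanishing therefore amounts to
$$E=\binom{T+S+a'}{a'}\binom{2T+b'}{b'}\binom{T+S+m-1}{m-1}$$
linear equations. Comparing the binomial coefficients factor by factor gives
$$\frac EU\le\frac mT\Bigl(1+\frac1\kappa\Bigr)^{a'+m-1}(2\kappa)^{b'}\le\frac{3a}{T}\,e^{3b}(2\kappa)^b\le\frac12 .$$
Here we used $a'+m-1\le3a$, $a/\kappa\le b$ and $2e^3<41$.

Each monomial of $Q$ has total degree at most $3T$, so the equations have coefficients bounded by $A=(4aH)^{6T}$. Siegel's lemma gives a nonzero integer $Q$ with $\|Q\|_1\le U^2A\le(4aH)^{12T}$.

**Step 3: the limit.** Let $z$ denote the arguments of $Q$. Define $\Phi(\nu,z)$ by adding a new variable $\nu$ to each of the first $m$ arguments of $Q$. Then $\Phi(0,z)=Q(z)$, so $\Phi\ne0$. Also $\|\Phi\|_1\le2^T\|Q\|_1\le(4aH)^{13T}$.

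Let $\zeta$ be the vector of those $\theta_i,\alpha_j,\beta_j$ that occur in (6). Then $\Phi(\nu_\tau,\tau\zeta)=0$ along our sequence. Let $\Phi_0$ be the nonzero homogeneous part of $\Phi$ of lowest degree $s$ in $z$. Dividing by $\tau^s$ and letting $\tau\to0$ gives $\Phi_0(\nu^*,\zeta)=0$.

View $\Phi_0$ as a polynomial in $z$ with coefficients in $\mathbb Z[\nu]$. By algebraic independence, every coefficient vanishes at $\nu^*$. At least one coefficient is a nonzero polynomial $\varphi$, and $\|\varphi\|_1\le(4aH)^{13T}$.

If $0<|\nu^*|<1$, comparing the lowest nonzero term of $\varphi(\nu^*)=0$ with the remaining terms gives $1\le|\nu^*|\,\|\varphi\|_1$. This proves the lemma. ∎

## Appendix B: Missing Details of the NP-Hardness Results

Both reductions start from a 3-CNF formula with $N$ variables in which every clause uses three distinct variables.

*Proof of Theorem 7(b).* Use variables $x_j$ for $j\in[N]$ and $y_{ij}$ for $i<j$, with the linear conditions
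$$0<x_j<1,\qquad y_{ij}>0,\qquad y_{ij}>x_i+x_j-1 .$$
Give a positive literal the value $x_j$ and a negative literal the value $1-x_j$. For each clause, require that twice the sum of its literal values exceed 1. Put
$$z=\sum_j9^jx_j,\qquad Y=\sum_j81^jx_j+2\sum_{i<j}9^{i+j}y_{ij},$$
and add the single nonlinear condition $Y-1<z^2$. With $v_j=x_j(1-x_j)$, we have
$$Y-z^2=\sum_j81^jv_j+2\sum_{i<j}9^{i+j}(y_{ij}-x_ix_j).\tag{7}$$

Suppose the formula is satisfiable. Take $x$ in the open cube, close enough to a satisfying assignment, and put $y_{ij}=x_ix_j$. Then all conditions hold, and all values lie in $(0,1)$.

Conversely, the linear conditions imply
$$y_{ij}-x_ix_j>-\min\bigl(x_ix_j,\,(1-x_i)(1-x_j)\bigr)\ge-\min(x_j,1-x_j)\ge-2v_j .$$
Since $\sum_{i<j}9^i<9^j/8$, identity (7) gives $1>Y-z^2\ge\frac12\sum_j81^jv_j$. Hence every $x_j$ is within $2v_j<4/81<1/6$ of 0 or 1. Each clause has a literal of value greater than $1/6$, so rounding $x$ satisfies the formula.

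The system consists of linear conditions and one star. It has cost $1\le g$, and its coefficients have $O(N)$ bits. Lemmas 10 and 9 complete the reduction, in both the hidden and the revealed version. ∎

*Proof of Theorem 7(c).* It suffices to treat $d=1$, since the attribute can be repeated. Put $g=3N$ and $k=n$. Give the two literals of variable $j$ the *positions* $3j-2$ and $3j-1$. Positions of literals of different variables differ by at least two.

We describe each block of the ranking by the steps that lead from one base score to the next.

- The block of variable $j$ has $3j-1$ halvings, then one multiplication by 16, then $g-(3j-3)$ halvings.
- The block of a clause is generated by a counter running from 0 to $g+1$. If the counter equals $q-1$, where $q$ is the position of one of the clause's literals, divide the score by 4 and add 2 to the counter. Otherwise, halve the score and add 1. All three divisions by 4 occur, because the positions differ by at least two.

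Choose the initial score of each block so that all scores are positive integers that are powers of two, and each score in a block exceeds $5^g$ times every score in the previous block. Polynomially many bits suffice.

Suppose the formula is satisfiable. Put $\lambda_q/\lambda_{q-1}=5$ if $q$ is the position of a true literal, and $\lambda_q/\lambda_{q-1}=3$ otherwise. Start each block in group 0, and move up one group at each halving. At the multiplication by 16, move from group $3j-1$ to group $3j-3$, which is valid because $15<16$.

At a division by 4, move up two groups, which is valid because $9>4$. The exception is the first true literal of the clause. There the group index equals the counter, and moving up one group suffices because $5>4$. Every block ends in group $g$, and consecutive blocks are correctly ordered because $\lambda_g\le5^g$. This gives an explanation.

Conversely, take an explanation with $\lambda_0\le\dots\le\lambda_g$. Call the literal at position $q$ *true* if $\lambda_q>4\lambda_{q-1}$. Every halving strictly increases the group index. In the block of variable $j$, the index is therefore at least $3j-1$ before the multiplication and at most $3j-3$ after it. Thus $\lambda_{3j-1}<16\lambda_{3j-3}$, so the two literals of a variable cannot both be true.

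Suppose some clause has no true literal. We claim that the group index is at least the counter throughout its block. This holds at the start and is preserved by halvings. At a division by 4 with counter $q-1$, the next multiplier exceeds $4\lambda_{q-1}\ge\lambda_q$, so its index is at least $q+1$. The last tuple of the block then has index at least $g+1$, which is impossible.

The true literals are therefore consistent and meet every clause, so they extend to a satisfying assignment. ∎
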